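# Local Belief Change in Logic Programs: Characterisations by Rule Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief change operators for logic programs are expected to be rational, to respect individual rules, and to treat unrelated modules independently. We characterise the operators that meet these demands. We consider finite propositional programs under SE semantics, over an unbounded supply of sorted atoms. We assume one invariance: it does not matter which of two synonymous atoms a rule uses.

Such an operator satisfies the AGM postulates (without syntax independence for the initial program), non-circular support and locality if and only if it maximises a sum of rule weights in an ordered abelian group. If the last AGM postulate is weakened to postulates for partial orders, and uniformity is added, we obtain exactly the operators that give each rule an *interval* of weights. For partial meet revision and contraction, factoring, locality and synonym invariance characterise the selection of heaviest subsets, with no preference relation assumed. Finally, for Horn programs with finitely many rule types, we determine for each interval weighting whether finding a model of the revised program is polynomial or NP-hard.

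## 1. Introduction

Revision operators that see only the SE models of a logic program ignore the dependencies that its rules express [Inoue and Sakama 2004; Slota and Leite 2013]. Binnewies, Zhuang, Wang and Stantic [2017] therefore proposed operators that retain a subset of the original rules. They also proposed to carry out a change module by module.

Their work leaves open how these aims fit together. Their partial meet operators violate supplementary postulates, and their ensconcement operators can discard rules that take part in no conflict. Their localisation theorem holds only for a suitable selection function, which may depend on the input. They also ask which selection function should be used once the program has changed. Behind these points lies one question: *which operators are rational, sensitive to rules and local at the same time?*

Locality is a stronger demand than it appears.

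> A harbour office trusts its radar more than its lookout, and its timetable more than rumours. It makes no other comparisons. A radar report about one ship conflicts with a rumour, so either may be kept. A timetable entry about a second ship conflicts with the lookout, so again either may be kept. Yet keeping the radar report and the timetable entry is better than keeping the rumour and the lookout's report. What may be believed about the first ship now depends on the second.

We show that, under our postulates, the only way to avoid such interference is to compare sums of weights. None of the postulates mentions numbers. Our contributions are as follows.

- We characterise the operators that satisfy the AGM postulates, support, locality and synonym invariance. They return the input together with the disjunction of the heaviest compatible subsets of the program (Theorem 5.3).
- We characterise the larger class obtained from postulates for partial orders together with uniformity. Here each rule has a lower and an upper weight (Theorem 5.4). Revision by inclusion, by priority levels, by cardinality and by penalties are all special cases.
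- We prove a corresponding theorem for the partial meet operators of Binnewies et al. It identifies the local, synonym-invariant contraction operators that satisfy all eight of their belief base postulates (Theorem 6.1).
- We prove a complexity dichotomy for interval weightings on Horn programs with finitely many rule types (Theorem 7.1).

Sections 2 and 3 give preliminaries and related work, and Section 4 states the postulates. Sections 5–7 present the results, which we discuss in Section 8 before concluding in Section 9. The proofs are in the appendix.

## 2. Preliminaries

### 2.1 Logic Programming

We fix a countable set of atoms, partitioned into one or more *sorts*, each of which is infinite. A sort may stand for a predicate or a source of information. A *rule* $r$ has the form
$$H^+;\ \mathit{not}\,H^-\leftarrow B^+,\ \mathit{not}\,B^-$$
for finite sets of atoms $H^+,H^-,B^+,B^-$. It is a *constraint* if its head is empty. A *program* is a finite set of rules. We write $At(P)$ for the atoms of $P$, and $P+Q$ for $P\cup Q$.

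An interpretation is a set of atoms, and $Mod(P)$ is the set of classical models of $P$. An interpretation violates $r$ iff it makes $H^-\cup B^+$ true and $H^+\cup B^-$ false. So any two interpretations that violate $r$ agree on $At(r)$. The *trace* of $Y$ on $P$ is
$$P[Y]=\{r\in P\mid Y\models r\}.$$

The reduct $P^Y$ contains $H^+\leftarrow B^+$ for each rule of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y$. It is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$ [Turner 2003]. We write $P\models_s Q$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_s Q$ for equality.

We have $(Y,Y)\in SE(P)$ iff $Y\models P$, and $P$ is *satisfiable* if it has a model. A model $Y$ is an *answer set* if $(X,Y)\notin SE(P)$ for all $X\subsetneq Y$.

**Fact 2.1** [Cabalar and Ferraris 2007]. *Let $V$ be a finite set of atoms. A set of SE interpretations over $V$ is the set of SE models of a program over $V$ iff it contains $(Y,Y)$ whenever it contains $(X,Y)$.*

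For finite $V$ and a set $S$ of interpretations, let $C^V_S$ contain the constraint $\bot\leftarrow W,\mathit{not}\,(V\setminus W)$ for each $W\subseteq V$ that is not the restriction of a member of $S$. Its SE models are the pairs $(X,Y)$ such that $Y$ agrees on $V$ with a member of $S$. We omit braces in the subscript.

Two rules have the same *type* if a sort-preserving bijection between their atoms carries one to the other.

### 2.2 Belief Change

A *revision operator* maps all programs $P,Q$ to a program $P*Q$ with $At(P*Q)\subseteq At(P+Q)$.

A *compatible set* of $P$ for $Q$ is a maximal $R\subseteq P$ such that $R+Q$ is satisfiable. Equivalently, it is a maximal trace of a model of $Q$. A *remainder set* is a maximal $R\subseteq P$ with $R\not\models_s Q$.

A *partial meet operator* has, for each $P$, a selection function that picks a nonempty subfamily of each nonempty family of subsets of $P$. Partial meet revision intersects the selected compatible sets and adds $Q$. Partial meet contraction intersects the selected remainder sets. If there is nothing to select, all of $P$ is kept. Binnewies et al. [2017, Section 5] characterise these operators by their base postulates $(*1b)$–$(*5b)$ and $(\dot-1b)$–$(\dot-4b)$, respectively.

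## 3. Related Work

Delgrande et al. [2013] adapted the postulates of Katsuno and Mendelzon [1991] to SE models. Representation theorems for programs and for general logics were given by Schwind and Inoue [2015], Delgrande, Peppas and Woltran [2018], and Falakh, Rudolph and Sauerwald [2021]. For belief bases, see Hansson [1993], Fermé, Garapa and Reis [2017], and Ribeiro [2024]. These theorems supply a relation or selection function for each belief state separately. Our postulates connect different programs and yield one formula for all of them. Our locality postulate is in the tradition of language splitting [Parikh 1999].

Several operators in our class are known as constructions. They include the disjunction of all maximal consistent subsets [Fagin et al. 1983], preferred subtheories [Brewka 1989], lexicographic selection [Benferhat et al. 1993] and penalty logic [Dupin de Saint-Cyr et al. 1994]. Weighted rules under stable models form the language LP$^{\mathrm{MLN}}$ [Lee and Wang 2016]. The pairs $(X,Y)\in SE(P[Y])$ that appear below are its soft HT models [Lee and Luo 2019]. Interval weights are familiar from robust optimisation [Yaman et al. 2001]. Kern-Isberner [2001] derives additive revision from a preservation principle, starting from numerical belief states.

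Our use of disjoint copies and a separation argument follows the axiomatisations of scoring rules in voting theory [Young 1975; Myerson 1995; Pivato 2013]. The interval representation is an additive relative of that of Fishburn [1970]. We know of no earlier derivation of interval weights from revision postulates, or of weights from factoring and locality.

## 4. Postulates for Local Revision

We begin with the AGM postulates in the form of Delgrande et al. [2013]. Syntax independence is required for the input only.

- **(R1)** $P*Q\models_s Q$.
- **(R2)** If $P+Q$ is satisfiable, then $P*Q\equiv_s P+Q$.
- **(R3)** If $Q$ is satisfiable, then so is $P*Q$.
- **(R4)** If $Q\equiv_s Q'$, then $P*Q\equiv_s P*Q'$.
- **(R5)** $(P*Q)+R\models_s P*(Q+R)$.
- **(R6)** If $(P*Q)+R$ is satisfiable, then $P*(Q+R)\models_s(P*Q)+R$.

(R6) forces all alternatives to be ranked. To allow incomparability, we consider two weaker postulates, modelled on those that Katsuno and Mendelzon give for partial orders.

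- **(R7)** If every model of $P*Q$ agrees on $At(P+Q)$ with some model of $R$, then $P*(Q+R)\models_s(P*Q)+R$.
- **(R8)** If $SE(Q)=SE(Q_1)\cup SE(Q_2)$, then $(P*Q_1)+(P*Q_2)\models_s P*Q$.

(R7) restricts (R6) to additions that exclude none of the current possibilities over the old atoms.

**Proposition 4.1.** *(R1)–(R6) imply (R7) and (R8).*

The remaining postulates concern the structure of programs.

- **(Sup)** Every answer set of $P*Q$ is an answer set of some subset of $P+Q$.
- **(Loc)** If $P_1+Q_1$ and $P_2+Q_2$ share no atom, then
$$(P_1+P_2)*(Q_1+Q_2)\equiv_s(P_1*Q_1)+(P_2*Q_2).$$
- **(Syn)** Let $r\in P$ and $a\in At(r)$, and let $b\notin At(P)$ have the sort of $a$. Let $P'$ result from $P$ by writing $b$ for $a$ in $r$. If $Q\models_s\{a\leftarrow b.,\ b\leftarrow a.\}$, then $P*Q\equiv_s P'*Q$.
- **(Uni)** If $Q$ and $Q'$ are satisfiable together with the same subsets of $P$, then so are $P*Q$ and $P*Q'$.

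(Sup) is the support property in its non-circular form: every conclusion must be justified by the available rules. (Loc) says that unrelated modules can be revised separately. (Syn) says that if the input declares $b$ to be another name for $a$, then a rule may use either name. (Uni) is a semantic form of Hansson's uniformity postulate, which is $(*4b)$ in Binnewies et al.

## 5. Weighted Revision

### 5.1 The Construction

**Definition 5.1 (Weighting).** A *weighting* $w$ consists of a totally ordered abelian group $G$ and two maps $\mathrm{lo},\mathrm{hi}$ from rules to $G$. Both maps depend only on the type of a rule, and $0<\mathrm{lo}(r)\le\mathrm{hi}(r)$. The weighting is *sharp* if $\mathrm{lo}=\mathrm{hi}$. We extend the maps to finite sets by summation, and say that $R$ *beats* $R'$, written $R\rhd R'$, if
$$\mathrm{lo}(R\setminus R')>\mathrm{hi}(R'\setminus R).$$

Thus an exchange is an improvement when the lowest estimate of the gain exceeds the highest estimate of the loss. Dependence on types is no restriction on a fixed finite vocabulary, since each of its atoms may have its own sort.

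**Definition 5.2 (Weighted Revision).** $P*_wQ$ is a program over $At(P+Q)$ with
$$SE(P*_wQ)=\bigcup_R SE(R+Q),$$
where $R$ ranges over the compatible sets of $P$ for $Q$ that no other compatible set beats.

Such a program exists by Fact 2.1. For positive $x,y\in G$, write $x\ll y$ if $kx<y$ for every integer $k$. The table lists some instances. In it, $i$ is the priority level of a rule, and $e_1\ll e_2\ll\cdots$ are elements of a lexicographically ordered group.

| lo | hi | Selected compatible sets |
|---|---|---|
| $e_1$ | $e_2$ | all |
| $e_{2i-1}$ | $e_{2i}$ | the preferred subtheories |
| $1$ | $1$ | those of maximum cardinality |
| $e_i$ | $e_i$ | the lexicographically largest |
| real $p(r)$ | $p(r)$ | those of least penalty |
| $1$ | $2$ | those for which no exchange gains more than twice as many rules as it loses |

### 5.2 Representation Theorems

We say that $*$ is *given by* $w$ if $P*Q\equiv_s P*_wQ$ for all $P$ and $Q$.

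**Theorem 5.3.** *A revision operator satisfies (R1)–(R6), (Sup), (Loc) and (Syn) iff it is given by a sharp weighting.*

**Theorem 5.4.** *A revision operator satisfies (R1)–(R5), (R7), (R8), (Sup), (Loc), (Syn) and (Uni) iff it is given by a weighting.*

Neither theorem assumes the inclusion or relevance postulates for belief bases. That the outcome is built from maximal subsets of the original rules is part of the conclusion.

Say that $r$ *outranks* $s$ if $\mathrm{lo}(r)>\mathrm{hi}(s)$, so that $r$ wins a direct conflict with $s$.

**Corollary 5.5.** *Let $*$ satisfy the postulates of either theorem, and let it be given by $w$.*

a) *(Preservation) If $r$ lies in every compatible set of $P$ for $Q$, then $P*Q\models_s r$.*

b) *If $r$ outranks $s$ and $r'$ outranks $s'$, then $r$ outranks $s'$ or $r'$ outranks $s$.*

c) *For each fixed $P$, positive integer weights induce the same relation $\rhd$ on the subsets of $P$.*

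Part b) says that priorities must form an interval order. The priorities of the harbour office do not, so no operator in the class realises them.

## 6. Weighted Partial Meet Belief Change

We now turn to operators that return original rules only, and treat revision and contraction together. For revision, a *point* is an interpretation and the *target* of an input $Q$ is $t(Q)=Mod(Q)$. For contraction, a point is an SE interpretation and $t(Q)$ is the complement of $SE(Q)$. At $(X,Y)$ an atom takes one of three values, according to whether it lies in $X$, in $Y\setminus X$, or outside $Y$.

The trace of a point is the set of rules of $P$ that it satisfies. The compatible sets, or the remainder sets, are the maximal traces of points in $t(Q)$. Let $K_P(Q)$ be the intersection of the selected ones. The following postulates range over inputs with nonempty targets.

- **(Fac)** If $t(Q)=t(Q_1)\cup t(Q_2)$, then $K_P(Q)$ is $K_P(Q_1)$, $K_P(Q_2)$, or their intersection.
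- **(Loc′)** If $P_1+Q_1$ and $P_2+Q_2$ share no atom and $t(Q)=t(Q_1)\cap t(Q_2)$, then $K_{P_1+P_2}(Q)=K_{P_1}(Q_1)\cup K_{P_2}(Q_2)$.
- **(Syn′)** Let $P,P',r,a,b$ be as in (Syn). If $a$ and $b$ have the same value at every point of $t(Q)$, then $K_{P'}(Q)$ results from $K_P(Q)$ by the same rewriting of $r$.

For contraction, (Fac) is the factoring postulate $(\dot-7b)$. (Loc′) then says that a disjunction of unrelated programs is given up by giving up each of them in its own module.

**Theorem 6.1.** *A partial meet revision or contraction operator satisfies (Fac), (Loc′) and (Syn′) iff there is a sharp weighting with the following property. For all $P$, and all $Q$ with nonempty target, $K_P(Q)$ is the intersection of the heaviest compatible sets or remainder sets, respectively.*

Binnewies et al. show that partial meet contraction satisfies all of $(\dot-1b)$–$(\dot-8b)$ except factoring, while ensconcement contraction fails $(\dot-3b)$ and $(\dot-4b)$. Theorem 6.1 identifies the operators that satisfy all eight together with (Loc′) and (Syn′). Within this class it also answers their question about later changes: one weighting governs every program.

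## 7. Complexity on Horn Programs

A rule is *Horn* if it has no negation and at most one head atom. It is *definite* if it is Horn and has a head atom.

**Theorem 7.1.** *Fix a weighting $w$ and a finite set $\mathcal T$ of types of non-tautological Horn rules. Consider the problem of computing a model of $P*_wQ$, given a program $P$ with rule types in $\mathcal T$ and a satisfiable Horn program $Q$.*

a) *If $\mathrm{lo}(r)\ll\mathrm{hi}(r)$ for every definite rule $r$ with type in $\mathcal T$, then the problem is solvable in polynomial time.*

b) *Otherwise it is NP-hard.*

In particular, the problem is NP-hard for every operator of Theorem 5.3, even when $P$ consists of facts of one sort. Unless P = NP, tractability within our class requires giving up (R6).

## 8. Discussion

Each structural postulate is needed in Theorem 5.3.

- **Without (Loc).** Return $P+Q$ if it is satisfiable, and $Q$ otherwise. This operator satisfies the other postulates, but loses $b$ when $\{a.,\ b.\}$ is revised by $\{\bot\leftarrow a.\}$.
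- **Without (Sup).** Take a sharp $w$, and keep only those $(X,Y)\in SE(P*_wQ)$ in which $X$ contains the positive body of every rule of $P\setminus P[Y]$. The other postulates still hold. Revising $\{\bot\leftarrow a.\}$ by $\{\bot\leftarrow\mathit{not}\,a.\}$ now gives the answer set $\{a\}$.
- **Without (Syn).** Kraft, Pratt and Seidenberg [1959] constructed a linear order on the subsets of a five-element set that extends inclusion, is unaffected by common elements, and has no additive representation. Compare compatible sets first by this order on five fixed facts, and then by cardinality. The resulting operator satisfies the other postulates, and no weights describe it.

The theorems also give an axiomatic account of most probable explanations in LP$^{\mathrm{MLN}}$. For real sharp weights, equation (1) in the appendix shows that the answer sets of $P*_wQ$ are the heaviest models $Y$ of $Q$ that are answer sets of $P[Y]+Q$. Whenever there is such a model, these are exactly the most probable stable models of the LP$^{\mathrm{MLN}}$ program with soft part $P$ and hard part $Q$.

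Two limits should be noted. As in Binnewies et al., consistency means having an SE model, so a revised program may have no answer set. Unlike them, we let an operator act on programs over arbitrarily large finite vocabularies. The proofs use this to form disjoint copies, and we make no claim about operators defined on one finite vocabulary only.

## 9. Conclusion

Given synonym invariance, the AGM postulates together with support and locality characterise revision by additive rule weights. With uniformity, relaxing ranking to partial ordering replaces each weight by an interval and admits nothing else. For partial meet revision and contraction, factoring takes the place of the ordering postulates. It remains open to classify the local partial meet operators that do not satisfy factoring.

## Appendix: Proofs

**Proof of Proposition 4.1.** For (R7), the case of unsatisfiable $Q$ follows from (R1). Otherwise $P*Q$ has a model. It agrees on $At(P*Q)$ with a model of $R$, so (R6) applies.

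For (R8), we may again assume that $Q$ is satisfiable. By (R1) and (R3), $(P*Q)+Q_i$ is satisfiable for some $i$. Since $Q+Q_i\equiv_s Q_i$, (R4) and (R6) give $P*Q_i\models_s P*Q$. ∎

### A.1 Weighted Operators Satisfy the Postulates

Put $d(R,R')=\mathrm{lo}(R\setminus R')-\mathrm{hi}(R'\setminus R)$. Then
$$d(R,R'')\ge d(R,R')+d(R',R'').$$
Indeed, a rule that lies only in $R'$, or only outside $R'$, contributes $0$ on the left and $\mathrm{lo}(r)-\mathrm{hi}(r)\le0$ on the right. Every other rule contributes equally to both sides.

Hence $\rhd$ is a strict partial order, and it contains $\supsetneq$. Call a model $Y$ of $Q$ *optimal* if no model $Z$ of $Q$ has $P[Z]\rhd P[Y]$. The unbeaten compatible sets are then exactly the traces of optimal models. A model of $R+Q$ has trace $R$ when $R$ is compatible, so
$$SE(P*_wQ)=\{(X,Y)\mid Y\text{ is optimal and }(X,Y)\in SE(P[Y]+Q)\}.\tag{1}$$

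**Lemma A.1.** *The operator $*_w$ satisfies the postulates of Theorem 5.4. If $w$ is sharp, it also satisfies (R6).*

*Proof.* (R1)–(R4) are immediate from Definition 5.2. For the others we use (1).

(R5): An optimal model of $Q$ that satisfies $R$ is optimal for $Q+R$.

(R6): If $w$ is sharp, then optimal means heaviest. If some heaviest model of $Q$ satisfies $R$, then every heaviest model of $Q+R$ is heaviest for $Q$.

(R7): Let $Y\models Q+R$ be non-optimal for $Q$. There are finitely many traces, so $P[Y]$ is beaten by the trace of an optimal model $Z$ of $Q$. By hypothesis, $Z$ agrees on $At(P+Q)$ with a model of $R$. That model satisfies $Q+R$ and has the same trace, so $Y$ is not optimal for $Q+R$.

(R8): A model that is optimal for $Q_1$ and for $Q_2$ is unbeaten in $Mod(Q_1)\cup Mod(Q_2)$.

(Sup): By (1), an answer set $Y$ of $P*_wQ$ is an answer set of $P[Y]+Q$.

(Loc): Models of $Q_1$ and $Q_2$ combine freely, and $d$ is the sum of its values on the two modules. A positive sum has a positive summand. Conversely, an improvement in one module can be made while the other is kept fixed. So a model is optimal iff it is optimal in both modules.

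(Syn): The rule $r$ and its rewritten form have the same type and hold in the same SE models of $Q$.

(Uni): The hypothesis gives $Q$ and $Q'$ the same compatible sets. A subset of $P$ is satisfiable with the outcome iff it is contained in an unbeaten one. ∎

### A.2 From Comparisons to Weights

For a nonempty set $T$, let $M$ be the additive monoid of finite multisets over $T$.

**Lemma A.2.** *Let $\mathcal C\subseteq M\times M$, and suppose that both $\mathcal C$ and its complement $\mathcal N$ are closed under addition. Suppose that $(\tau,0)\in\mathcal C$ for all $\tau\in T$ and $(m,m)\in\mathcal N$ for all $m\in M$. Then there are additive maps $\mathrm{lo},\mathrm{hi}$ from $M$ to a totally ordered abelian group such that $0<\mathrm{lo}(\tau)\le\mathrm{hi}(\tau)$ and*
$$(g,l)\in\mathcal C\iff\mathrm{lo}(g)>\mathrm{hi}(l).$$
*If adding a pair $(m,m)$ never changes membership in $\mathcal C$, then one can take $\mathrm{lo}=\mathrm{hi}$.*

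*Proof.* Embed $M\times M$ in the free abelian group $H$ that it generates. By Zorn's lemma, there is a submonoid $L\supseteq\mathcal N$ of $H$ that is maximal among those disjoint from $\mathcal C$.

Suppose that neither $x$ nor $-x$ lies in $L$. By maximality, there are $c,c'\in\mathcal C$, $y,y'\in L$ and integers $p,q\ge1$ with $c=y+px$ and $c'=y'-qx$. Then $qc+pc'=qy+py'$ lies in both $\mathcal C$ and $L$, a contradiction. So $H=L\cup-L$.

Let $\varphi$ be the quotient map onto $G=H/(L\cap-L)$. Declaring $\varphi(x)\le0$ iff $x\in L$ makes $G$ a totally ordered group. The map $\varphi$ is positive on $\mathcal C$ and non-positive on $\mathcal N$. Put $\mathrm{lo}(g)=\varphi(g,0)$ and $\mathrm{hi}(l)=-\varphi(0,l)$. The pairs $(\tau,0)$ and $(\tau,\tau)$ give the required inequalities.

Under the last hypothesis, membership in $\mathcal C$ depends only on $g-l$. For if $g-l=g'-l'$, then $(g,l)+(l',l')=(g',l')+(l,l)$. So the images of $\mathcal C$ and $\mathcal N$ under $(g,l)\mapsto g-l$ are disjoint. Apply the same argument to these images in the free abelian group on $T$, and put $\mathrm{lo}=\mathrm{hi}=\varphi$. ∎

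We also need copies of programs. A program is *separated* if no two of its rules share an atom. Given $P$, choose distinct fresh atoms $a_r$ for $r\in P$ and $a\in At(r)$, each of the sort of $a$. Writing $a_r$ for $a$ in each rule $r$ gives a *separated copy* $\hat P$. For a point $p$, let $\hat p$ be $p$ modified so that each $a_r$ has the value of $a$. The trace of $\hat p$ on $\hat P$ is the copy of the trace of $p$ on $P$.

If a type-preserving bijection relates two separated programs, then the fresh atoms can be chosen so that corresponding rules have the same copy.

### A.3 Proof of Theorems 5.3 and 5.4

Throughout this subsection, $*$ satisfies (R1)–(R5), (R7), (R8), (Sup), (Loc) and (Syn). We use (R4) without mention.

Let $V\supseteq At(P+Q)$ be finite. The programs $C^V_{Mod(Q)}$ and $Q$ have the same models, and $C^V_{Mod(Q)}+Q\equiv_s Q$. So (R1), (R5) and (R7) give
$$P*Q\equiv_s\big(P*C^V_{Mod(Q)}\big)+Q.\tag{2}$$

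Define
$$Z\succ_PY\iff Y\not\models P*C^{At(P)}_{Y,Z}.$$
This relation depends only on the restrictions of $Y$ and $Z$ to $At(P)$.

**Lemma A.3.** *The relation $\succ_P$ is a strict partial order. An interpretation $Y$ satisfies $P*Q$ iff $Y\models Q$ and no $Z\models Q$ has $Z\succ_PY$. Under (R6), incomparable interpretations are interchangeable on either side of $\succ_P$.*

*Proof.* Let $U=At(P)$, and let $V\supseteq U$ be finite. Every model of $P*C^U_{Y,Z}$ agrees on $U$ with $Y$ or $Z$. By (R5) and (R7),
$$P*C^V_{Y,Z}\equiv_s(P*C^U_{Y,Z})+C^V_{Y,Z}.$$
So $V$ may replace $U$ in the definition of $\succ_P$.

Now take $V=At(P+Q)$, $S=Mod(Q)$ and $Y\in S$. By (2), $Y\models P*Q$ iff $Y\models P*C^V_S$. By (R5), the latter implies that $Y\models P*C^V_{Y,Z}$ for all $Z\in S$. The converse follows by finitely many applications of (R8). With (R1), this proves the second assertion.

Irreflexivity and asymmetry follow from (R1) and (R3). Suppose that $W\succ_PZ\succ_PY$. Every model of $P*C^U_{W,Z,Y}$ then agrees with $W$ on $U$. So (R7) gives $P*C^U_{W,Y}\models_sP*C^U_{W,Z,Y}$. As $Y$ does not satisfy the right side, $W\succ_PY$.

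Finally assume (R6). It suffices to show that $Z\succ_PY$ implies $Z\succ_PW$ or $W\succ_PY$, for every $W$. Suppose neither holds. By transitivity $Y\not\succ_PW$, so $W\models P*C^U_{W,Z,Y}$. Then (R6) gives $P*C^U_{W,Y}\models_sP*C^U_{W,Z,Y}$. But $Y$ satisfies the left side and not the right. ∎

**Lemma A.4.** *Let $P=P_1+P_2$, where $P_1$ and $P_2$ share no atom.*

a) *If $Z\succ_PY$, then $Z\succ_{P_1}Y$ or $Z\succ_{P_2}Y$.*

b) *If $Y$ and $Z$ agree on $At(P_2)$, then $Z\succ_PY$ iff $Z\succ_{P_1}Y$.*

c) *If $Z\succ_{P_1}Y$ and $Z\succ_{P_2}Y$, then $Z\succ_PY$.*

*Moreover, for every program $P$, we have $Z\succ_PY$ iff $\hat Z\succ_{\hat P}\hat Y$.*

*Proof.* Put $Q_i=C^{At(P_i)}_{Y,Z}$.

a) If neither comparison holds, then $Y\models P*(Q_1+Q_2)$ by (Loc). Since $Z\models Q_1+Q_2$, Lemma A.3 gives $Z\not\succ_PY$.

b) Here $Q_1+Q_2\equiv_sC^{At(P)}_{Y,Z}$ and $Y\models P_2*Q_2$. Apply (Loc).

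c) Let $W$ agree with $Z$ on $At(P_1)$ and with $Y$ elsewhere. By b), $Z\succ_PW\succ_PY$.

For the last assertion, let $E$ contain all the rules $a\leftarrow a_r$ and $a_r\leftarrow a$. Applying (Syn) to one atom of one rule at a time gives
$$P*Q\equiv_s\hat P*Q\quad\text{whenever }Q\models_sE.\tag{3}$$
Take $Q=C^{At(P+\hat P)}_{\hat Y,\hat Z}+E$ and use Lemma A.3. ∎

**Lemma A.5.** *Assume (R6) or (Uni). For fixed $P$, whether $Z\succ_PY$ holds depends only on $P[Z]$ and $P[Y]$.*

*Proof.* First let $P[Y]\subseteq P[Z]$. We claim that $Z\succ_PY$ iff the inclusion is strict. By Lemma A.4 we may assume that $P$ is separated. The rules violated by $Z$ are also violated by $Y$, so $Y$ and $Z$ agree on their atoms. Remove these rules by Lemma A.4 b). Now $Z$ satisfies the remaining program. By (R2), $Y$ is beaten iff it does not satisfy that program. This proves the claim.

In particular, interpretations with equal traces are incomparable. Under (R6), Lemma A.3 completes the proof.

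Under (Uni), it remains to treat the case $P[Y]\not\subseteq P[Z]$. Let $Q=C^{At(P)}_{Y,Z}$. Then $Y\models P*Q$ iff $P[Y]+(P*Q)$ is satisfiable. The subsets of $P$ that are satisfiable with $Q$ are those contained in $P[Y]$ or in $P[Z]$. So by (Uni), the condition depends only on the two traces. ∎

**Lemma A.6.** *Assume (R6) or (Uni). There is a weighting such that, for all $P,Y,Z$,*
$$Z\succ_PY\iff P[Z]\rhd P[Y].$$
*Under (R6) it can be taken sharp.*

*Proof.* Let $T$ be the set of types of rules that are true in some interpretation and false in another. The *profile* of $(P,Z,Y)$ is the pair of multisets of types of $P[Z]\setminus P[Y]$ and $P[Y]\setminus P[Z]$. Since sorts are infinite, every element of $M\times M$ is a profile, and it can be realised on fresh atoms.

We claim that the profile determines whether $Z\succ_PY$. Pass to a separated copy. For each rule on whose truth value $Y$ and $Z$ agree, change $Z$ to agree with $Y$ on the atoms of that rule. This preserves the traces and hence, by Lemma A.5, the comparison. Remove these rules by Lemma A.4 b). What remains is a separated program that is partitioned by the two traces.

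Two such instances with the same profile have a common separated copy, with the same two traces. Lemmas A.4 and A.5 now prove the claim.

Let $\mathcal C$ be the set of profiles for which $Z\succ_PY$, and let $\mathcal N$ be its complement. Realise two profiles on disjoint atoms. Lemma A.4 c) then shows that $\mathcal C$ is closed under addition, and Lemma A.4 a) shows the same for $\mathcal N$. We have $(\tau,0)\in\mathcal C$ by (R2), and $(m,m)\in\mathcal N$ by asymmetry.

Lemma A.2 supplies the weights. Rules whose type is not in $T$ never distinguish two traces, and receive one fixed positive weight.

Under (R6), realise $(g,l)$ by $(P_1,Z,Y)$ and $(m,m)$ by $(P_2,Z,Y)$ on disjoint atoms, and put $P=P_1+P_2$. Let $W$ agree with $Z$ on $At(P_1)$ and with $Y$ elsewhere. Both comparisons between $Z$ and $W$ have profile $(m,m)$, so $Z$ and $W$ are incomparable. By Lemma A.3, $Z\succ_PY$ iff $W\succ_PY$. That is, $(g+m,l+m)\in\mathcal C$ iff $(g,l)\in\mathcal C$. The last part of Lemma A.2 applies. ∎

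This determines the classical models of $P*Q$. The next lemma determines its SE models.

**Lemma A.7.** *If $Y\models P*Q$, then $(X,Y)\in SE(P*Q)$ iff $(X,Y)\in SE(P[Y]+Q)$.*

*Proof.* We may assume that $X\subseteq Y\subseteq V$, where $V=At(P+Q)$.

Let $(X,Y)\in SE(P*Q)$. By (R1), it is an SE model of $Q$. Form $\hat P$ and $E$ with fresh atoms outside $V$, and put $D=C^{V\cup At(\hat P)}_{\hat Y}$. By (2), the pair $(\hat X,\hat Y)$ is an SE model of $(P*C^V_{Mod(Q)})+D+E$. By (R5), it is an SE model of $P*(D+E)$. By (3) and (2),
$$P*(D+E)\equiv_s\hat P*(D+E)\models_s\hat P*D.$$
Write $D\equiv_sD_1+D_2$, where $D_1$ constrains the atoms of $\hat P[\hat Y]$ and $D_2$ the other atoms. As $\hat P$ is separated, (Loc) and (R2) give
$$\hat P*D\models_s\hat P[\hat Y]*D_1\equiv_s\hat P[\hat Y]+D_1.$$
Hence $(X,Y)\in SE(P[Y])$.

Conversely, suppose that $(X,Y)\in SE(P[Y]+Q)\setminus SE(P*Q)$. Then $X\ne Y$. By Fact 2.1, there is a program $R$ over $V$ whose SE models over $V$ are $(X,Y)$ and all pairs $(W,W)$. Every interpretation satisfies $R$, so (R5) and (R7) give $P*(Q+R)\equiv_s(P*Q)+R$.

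It follows that $Y$ is an answer set of $P*(Q+R)$. By (Sup), it is an answer set of a subset of $P+Q+R$. That subset is contained in $P[Y]+Q+R$, so it has $(X,Y)$ as an SE model. This is a contradiction. ∎

**Proof of Theorems 5.3 and 5.4.** Lemma A.1 gives one direction of both theorems. For the other, Proposition 4.1 shows that either set of postulates meets the assumptions of this subsection. By Lemmas A.3 and A.6, the models of $P*Q$ are the optimal models of $Q$ for one weighting $w$, which is sharp under (R6). By Lemma A.7, $SE(P*Q)$ is the set in (1). ∎

**Proof of Corollary 5.5.** Part a) follows from Definition 5.2.

If b) failed, then $\mathrm{lo}(r)+\mathrm{lo}(r')$ would be both greater than and at most $\mathrm{hi}(s)+\mathrm{hi}(s')$.

For c), the conditions on the weights form a finite system of strict and weak homogeneous linear inequalities with integer coefficients. If it had no rational solution, then Motzkin's transposition theorem would give a non-negative integer combination of them that reads $0>0$. This contradicts its solvability in $G$. Scaling a rational solution gives an integer one. ∎

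### A.4 Proof of Theorem 6.1

Suppose first that the operator is given by a sharp weighting. Heaviest traces are maximal, since weights are positive. The heaviest members of a union of two families are those of the first, those of the second, or those of both. This gives (Fac). Additivity gives (Loc′), and dependence on types gives (Syn′).

Conversely, assume the three postulates.

*Step 1: Families of traces.* Let $V$ be finite and let $S$ be a nonempty set of points over $V$. Some input has a target whose restriction to $V$ is $S$. For revision, take $C^V_S$. For contraction, choose $u\notin V$ and take as target all $(X,Y)$ that restrict to a member of $S$ and have $u\in Y\setminus X$. The complement of this set contains every pair $(Y,Y)$, so Fact 2.1 applies. Targets are also closed under finite unions and intersections.

The set $K_P(Q)$ depends only on the maximal traces of $t(Q)$. So it defines a set $k_P(\mathcal S)$ for every nonempty family $\mathcal S$ of traces on $P$. This set is an intersection of maximal members of $\mathcal S$. The postulates give the following properties.

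- *Factoring.* $k_P(\mathcal S\cup\mathcal S')$ is $k_P(\mathcal S)$, $k_P(\mathcal S')$, or their intersection.
- *Product.* For atom-disjoint $P_1$ and $P_2$, the value of $k_{P_1+P_2}$ on $\{R_1\cup R_2\mid R_i\in\mathcal S_i\}$ is $k_{P_1}(\mathcal S_1)\cup k_{P_2}(\mathcal S_2)$.
- *Copying.* $k$ commutes with passing to a separated copy.

For the product property, use different fresh atoms $u$ in the two inputs. For copying, apply (Syn′) repeatedly with a target made of points $\hat p$.

*Step 2: Pairs.* For traces $R,R'$, the set $k_P(\{R,R'\})$ is $R$, $R'$ or $R\cap R'$. Give the ordered pair $(R,R')$ the sign $1$ if this set is not contained in $R'$, the sign $-1$ if it is not contained in $R$, and the sign $0$ otherwise. In these three cases the set equals $R$, $R'$ and $R\cap R'$, respectively. If $R\supsetneq R'$, the sign is $1$.

Let $T$ be the set of types of rules that hold at some points but not at all, and define profiles as before. By the copying and product properties, we may separate $P$ and remove the rules that lie in both traces or in neither. Two remaining instances with equal profiles have a common separated copy. So the sign is a function $\sigma$ of the profile. It satisfies $\sigma(l,g)=-\sigma(g,l)$ and $\sigma(\tau,0)=1$.

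*Step 3: Sums.* Realise profiles $s$ and $t$ by pairs $(A,B)$ and $(A',B')$, where the four sets partition a separated program whose rules have types in $T$. Every subset of this program is a trace. We write unions by juxtaposition and omit the subscript of $k$.

We first show that $\sigma(s)=1$ and $\sigma(t)\ge0$ imply $\sigma(s+t)=1$. Here $A\ne\emptyset$, and $D=k(\{A',B'\})$ is $A'$ or $\emptyset$. By the product property,
$$k\big(\{AA',BB'\}\cup\{AB',BA'\}\big)=AD.$$
If $\sigma(s+t)\ne1$, then $k(\{AA',BB'\})$ is disjoint from $A$. Factoring then forces $AD=k(\{AB',BA'\})$, and hence $AD=AB'$. So $B'=D\subseteq A'$, which gives $B'=D=\emptyset$. But $B'=\emptyset$ implies $D=A'$. Thus $t=0$, contradicting $\sigma(s)=1$.

Next we show that $\sigma(s)=\sigma(t)=0$ implies $\sigma(s+t)=0$. We may assume $s,t\ne0$, so that all four sets are nonempty. By symmetry, it suffices to refute $\sigma(s+t)=1$. Split $\{AA',BA',BB'\}$ into a pair and a singleton in each of the three ways. Factoring places the value of $k$ on this family in each of
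$$\{A',\,BB',\,\emptyset\},\qquad\{B,\,AA',\,\emptyset\},\qquad\{AA',\,BA',\,A'\}.$$
These families have no common member, a contradiction.

Together with antisymmetry, the two facts show that $\{\sigma=1\}$ and $\{\sigma\le0\}$ are closed under addition. Since $\sigma(m,m)=0$, they also show that adding $(m,m)$ preserves $\sigma$. Lemma A.2 gives a sharp weighting $w$ such that $\sigma(g,l)$ is the sign of $w(g)-w(l)$. Types outside $T$ receive any positive weight.

*Step 4: All families.* Let $I$ be the intersection of the heaviest members of $\mathcal S$. We show that $k_P(\mathcal S)=I$ by induction on $|\mathcal S|$. Steps 2 and 3 settle the case $|\mathcal S|\le2$, so let $|\mathcal S|\ge3$.

Suppose that some $R'\in\mathcal S$ is not heaviest. For each heaviest $R$, factoring applied to $(\mathcal S\setminus\{R'\})\cup\{R,R'\}$ gives $k_P(\mathcal S)\in\{I,R\}$. If $R$ is unique, then $R=I$. Otherwise two different choices of $R$ leave only $I$.

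Suppose that all members are heaviest, and put $I_R=\bigcap(\mathcal S\setminus\{R\})$. For $R\ne R'$ we have $I_R\cap I_{R'}=I$, so $k_P(\mathcal S)\in\{I_R,I_{R'},I\}$. If $k_P(\mathcal S)\ne I$, then $I_R=k_P(\mathcal S)$ for all but at most one $R$. This holds for at least two members, whence $k_P(\mathcal S)=I$ after all. ∎

### A.5 Proof of Theorem 7.1

a) Two positive elements of $G$ have the same *magnitude* if neither is $\ll$ the other. Magnitudes are linearly ordered. Sort $P$ by decreasing magnitude of $\mathrm{hi}$, with constraints first within each magnitude. This requires only a fixed table on $\mathcal T$.

Process the rules in order, and accept a rule if it is satisfiable with $Q$ and the rules accepted so far. Let $R$ be the accepted set, and let $Y$ be the least model of $R+Q$. This takes polynomial time. The set $R$ is compatible, so $P[Y]=R$.

Let $Z\models Q$ and $r\in P[Z]\setminus R$. We find $s\in R\setminus P[Z]$ with $\mathrm{lo}(r)\ll\mathrm{hi}(s)$. Let $R_0$ be the set accepted before $r$ was considered. Then $R_0+Q$ is satisfiable, but $R_0+Q+\{r\}$ is not.

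- If $r$ is definite, choose any $s\in R_0$ that $Z$ violates. The magnitude of $\mathrm{hi}(s)$ is at least that of $\mathrm{hi}(r)$, and $\mathrm{lo}(r)\ll\mathrm{hi}(r)$.
- If $r$ is a constraint, then the least model of $R_0+Q$ violates $r$. As $Z$ satisfies $r$, it does not contain that least model. So $Z$ violates a definite rule $s\in R_0$. Since $s$ precedes the constraint $r$, we have $\mathrm{lo}(r)\le\mathrm{hi}(r)\ll\mathrm{hi}(s)$.

If $P[Z]\setminus R$ is nonempty, apply this to a member with the largest lower weight. We obtain $\mathrm{lo}(P[Z]\setminus R)<\mathrm{hi}(R\setminus P[Z])$. If it is empty, then $P[Z]$ does not beat $R$ either. Hence $Y$ is optimal, and $Y\models P*_wQ$ by (1).

b) Let $h\leftarrow B$ be a definite rule with type in $\mathcal T$ whose weights satisfy $\mathrm{hi}\le k\cdot\mathrm{lo}$ for an integer $k$. It is not a tautology, so $h\notin B$.

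Given a graph, let $P$ contain atom-disjoint rules $h_v\leftarrow B_v$ of this type, one for each vertex $v$. Let $Q$ contain the atoms of each $B_v$ as facts, and the constraint $\bot\leftarrow h_u,h_v$ for each edge $uv$. The traces of the models of $Q$ correspond exactly to the independent sets of the graph.

A model of $P*_wQ$ yields an independent set $I$ that is not beaten by a maximum independent set $J$. Thus
$$|J\setminus I|\cdot\mathrm{lo}\le|I\setminus J|\cdot\mathrm{hi}\le k\,|I|\cdot\mathrm{lo},$$
so $|J|\le(k+1)|I|$. Approximating the maximum independent set within any constant factor is NP-hard [Arora and Safra 1998]. ∎
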